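\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\Err{\mathsf{Err}}
\def\Proj{\mathrm{Proj}}

\begin{document}
\title{On the Price of a Single Gradient in Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online convex optimization with smooth and strongly convex time-varying losses and constraints is considered. After acting, an algorithm sees the constraint value and the part of the feasible set within distance $r$ of its action. It may then compute one gradient, of either the loss or the constraint. We ask what it costs to have to choose, and whether randomization helps. With both gradients, the total distance to the optimal actions is of the order of their path-length $V$, even for $r=0$. With one gradient, in every fixed dimension $n\ge2$, we show that its minimax value over $T$ slots is $\Theta(V\min\{r^{-1/2},(T/V)^{1/2}\})$ for deterministic algorithms and $\Theta(V\min\{r^{-2/7},(T/V)^{2/5}\})$ for randomized ones. We also show that the best dimension-free deterministic bound on dynamic regret plus constraint violation is $\Theta(V\min\{r^{-1/2},(T/V)^{1/3}\})$. The earlier bound for this model was of order $V/r$, and its optimality in $r$ was open.
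\end{abstract}

\section{Introduction}
In online convex optimization (OCO), an algorithm commits to an action $a_t$ before it learns anything about the loss $f_t$ of slot $t$. Dynamic regret compares its loss with that of a moving benchmark \cite{zink}, often the sequence of minimizers $x_t^\star$. For smooth and strongly convex losses on a known domain, one gradient per slot keeps the \emph{tracking error} $\Err=\sum_t\|a_t-x_t^\star\|$, and hence the regret, within a constant factor of the path-length $V_{\mathbf x^\star}=\sum_{t\ge2}\|x_t^\star-x_{t-1}^\star\|$, up to an additive constant \cite{mokhtari,madden}.

In constrained OCO, each slot also has an unknown constraint $g_t(x)\le0$, and $x_t^\star$ is the constrained minimizer. For convex functions, primal-dual methods give regret of order $\sqrt{TV_{\mathbf x^\star}}$, with violation bounds that grow polynomially in $T$ \cite{cao,liu}. For smooth and strongly convex $f_t$ and $g_t$, Vaze \cite{vaze} introduced a model in which the feasible set is also revealed in a ball of radius $r$ (called $\textsf{dist}$ there) around the action. We call this local view the \emph{window}. The bounds stated in \cite{vaze} for the tracking error, the regret and the violation are of order $(1+V_{\mathbf x^\star})/r$, and the best dependence on $r$ is left open.

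The algorithm of \cite{vaze} uses either $\nabla f_t$ or $\nabla g_t$ in each slot, and never both, as does Polyak's switching method \cite{polyak}. Offline, this restriction costs at most a factor of two, because the missing gradient can be requested at the next step. Online, both functions may have changed by then. Moreover, near an active constraint the two gradients are almost opposite, and the way to $x_t^\star$ along the boundary is encoded in the small angle between their lines. In this paper we ask: \emph{what is the price of never seeing the two gradients together, and can a coin toss reduce it?}

Towards this end, we use an algorithm that zooms in and out around an estimate of $x_t^\star$. In fixed dimension, its main step is a test between two hypotheses, that $x_t^\star$ is near a given point, or that it is at least $\rho$ away in a given direction. Each hypothesis is represented by a convex body chasing algorithm, and the action is placed between the two. Informally, if both hypotheses survive for $N$ slots, the gradients are orthogonal to the tested direction up to about $1/N$. The sum of the two unit gradients has a bias of order $\rho$ in that direction, so choosing the gradient by a coin toss decides the test once $N\rho\gg N^{-1/2}$, i.e., after $\rho^{-2/3}$ slots. Alternatively, a random perturbation of the action brings the boundary into the window within $\sqrt{\rho/r}$ slots. The two lengths meet at $r^{-2/7}$.

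Our contributions. For path-length at most $V$, where $1\le V\le T$, we obtain the following rates, with no logarithmic gaps.
\begin{center}
\begin{tabular}{lll}
\hline
One gradient per slot & Metric & Minimax value divided by $V$\\ \hline
fixed dimension, randomized & tracking error & $\min\{r^{-2/7},(T/V)^{2/5}\}$\\
fixed dimension, deterministic & tracking error & $\min\{r^{-1/2},(T/V)^{1/2}\}$\\
dimension-free, deterministic & tracking error & $\min\{r^{-1},(T/V)^{2/3}\}$\\
dimension-free, deterministic & regret plus violation & $\min\{r^{-1/2},(T/V)^{1/3}\}$\\ \hline
\end{tabular}
\end{center}
\begin{itemize}
\item With both gradients, every entry would be a constant, even for $r=0$. Thus the table gives the price of the restriction, and shows how much of it the window recovers.
\item Randomization improves the exponents, although the feedback is noiseless and the adversary sees the whole past. For comparison, stochastic gradient descent under generic gradient noise tracks at rate $T^{2/3}V^{1/3}$ \cite{cutler}.
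\item The last row answers the question of \cite{vaze} for deterministic dimension-free bounds: the best scaling of regret plus violation is $r^{-1/2}$, not $r^{-1}$.
\end{itemize}

We use Sellke's convex body chasing theorem \cite{sellke} (see also \cite{argue}) as a black box. Nested chasing has been applied to constrained OCO with a common feasible point in \cite{sarkar}. Zooming comes from quantized control \cite{brockett} and noisy search \cite{feige}, and offline descent over a local piece of the feasible set is studied in \cite{brox}. The lower bounds use resisting oracles \cite{ny} and Le Cam's two-point method \cite{tsybakov}. No result of \cite{vaze} is used in the proofs.

Notation: $\cB(x,r)$ is the closed Euclidean ball, $\Proj(x,S)$ is the projection of $x$ on $S$, and $e_1,e_2$ are coordinate vectors. We write $\hat u=u/\|u\|$, with $\hat 0=0$, and use that $\|\hat u-\omega\|\le2\|u-\omega\|$ for every unit vector $\omega$.

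\section{System Model}
In slot $t=1,\dots,T$, an adversary chooses $f_t,g_t:\bbR^n\to\bbR$. After rescaling, both are $1$-strongly convex with $\kappa$-Lipschitz gradients. The feasible set $\chi_t=\{g_t\le0\}$ is non-empty, and $x_t^\star=\arg\min_{\chi_t}f_t$. We assume that $x_t^\star\in\cB(0,1)$ and that both gradients have norm at most $G$ at $x_t^\star$. Slater's condition is not assumed. The adversary knows the whole past, but not the random choices that the algorithm makes in slot $t$. We set $x_0^\star=0$.

Information structure: The algorithm knows $\kappa$, $G$ and $r\in[0,1]$. It plays $a_t\in\bbR^n$, and observes $g_t(a_t)$ and the window $\chi_t\cap\cB(a_t,r)$. It then selects \emph{one} of $f_t,g_t$, and receives its gradient at one point of its choice.

Besides $\Err$, we consider the dynamic regret and the constraint violation penalty of \cite{vaze},
$$R_d=\sum_{t=1}^T|f_t(a_t)-f_t(x_t^\star)|,\qquad P_g=\sum_{t=1}^T|g_t(a_t)-g_t(x_t^\star)|.$$
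Let $L_t(y)=|f_t(y)-f_t(x_t^\star)|+|g_t(y)-g_t(x_t^\star)|$, so that $R_d+P_g=\sum_tL_t(a_t)$. All points used by Algorithm \ref{alg} below are within distance $10$ of $x_t^\star$, where the gradients have norm at most $\Gamma=G+10\kappa$. Hence it satisfies $R_d+P_g\le2\Gamma\,\Err$. A minimax value is the infimum over algorithms of the largest expected cost over adversaries that always keep $V_{\mathbf x^\star}\le V$.

\begin{rem}
This model differs from that of \cite{vaze} in two ways. First, the feasible set there is also intersected with a known compact set, whereas our unit ball only locates the minimizers. Second, the abstract and the algorithm of \cite{vaze} use a single gradient per slot, while its system model permits both gradients at one point. Under the latter reading the window is not needed, as we record next.
\end{rem}

\begin{prop}\label{prop:two}
If $g_t(a_t)$, $\nabla f_t(a_t)$ and $\nabla g_t(a_t)$ are all revealed, then $\Err\le2\kappa(1+V_{\mathbf x^\star})$ is achievable with $r=0$.
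\end{prop}
The short proof in Section \ref{app:two} combines the moving balls step \cite{auslender} with the analysis of the gradient mapping \cite{nesterov}. The same balls are used for safe online learning in \cite{hutchinson}.

\section{Algorithm}
Algorithm \ref{alg} keeps a center $c\in\cB(0,1)$ and a scale $\rho\in\{2,1,\frac12,\dots,\delta\}$. The subroutine \textsc{Locate}$(c,\rho)$ plays for a bounded number of slots inside $\cB(c,3\rho)$. It then either fails or returns a point of $\cB(c,3\rho)\cap\cB(0,1)$. We will give three versions of it. At the smallest scale, \textsc{Rest} follows $x_t^\star$ by projected gradient steps over the window, in the spirit of \cite{vaze}, until it has evidence that $x_t^\star$ is far away or has moved.

\begin{algorithm}
\caption{\textsc{Zoom}}\label{alg}
\begin{algorithmic}[1]
\State Input the smallest scale $\delta$. Initialize $c=0$, $\rho=2$.
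\Loop\ (one \emph{phase})
\State If $\rho=\delta$ and the window is in use, run \textsc{Rest}$(c,\delta)$.
\State Run \textsc{Locate}$(c,\rho)$.
\State If it returns $c'$, set $c=c'$ and $\rho=\max\{\rho/2,\delta\}$. If it fails, set $\rho=\min\{2\rho,2\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\textsc{Rest}$(c,\delta)$}
\begin{algorithmic}[1]
\State Set $a=c$.
\Repeat
\State Play $a$, and let $W$ be the window.
\State If $W\ne\emptyset$, let $a^+=\Proj(a-\frac1{2\kappa}\nabla f_t(a),W)$. Otherwise, let $a^+=\Proj(a-\frac1{2\kappa}\nabla g_t(a),\cB(a,r))$.
\State Call the step \emph{long} if $\|a^+-a\|=r$, and \emph{short} otherwise. Set $a=a^+$.
\Until{$\lceil4\delta^2/r^2\rceil$ long steps have been made, or $\|a-c\|>3\delta$}
\end{algorithmic}
\end{algorithm}

In the two theorems, $1\le V\le T$ and $1/0=\infty$. The lower bounds assume $\kappa\ge2$ and $G\ge3$.

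\begin{theorem}\label{thm1}
For $n\ge2$, the minimax tracking error is
$$\Theta\big(V\min\{r^{-1/2},(T/V)^{1/2}\}\big)\quad\text{and}\quad\Theta\big(V\min\{r^{-2/7},(T/V)^{2/5}\}\big)$$
for deterministic and randomized algorithms, respectively. The constants depend only on $n,\kappa,G$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $M=\min\{r^{-1/2},(T/V)^{1/3}\}$. In every dimension, one deterministic algorithm achieves both
$$R_d+P_g=O(VM)\quad\text{and}\quad\Err=O(VM^2),$$
with constants that depend only on $\kappa,G$. If $n\ge M^2$, then every deterministic algorithm has an instance with $V_{\mathbf x^\star}\le V$ on which $P_g\ge\sum_tg_t(a_t)=\Omega(VM)$ and $\Err=\Omega(VM^2)$.
\end{theorem}

\begin{rem}
The bounds in terms of $r$ need no knowledge of $T$ or $V$. Those in terms of $T/V$ use this ratio to set $\delta$. The constants in the upper bounds of Theorem \ref{thm1} grow at least exponentially in $n$. Theorem \ref{thm2} shows that some dependence on $n$ is necessary in the deterministic case.
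\end{rem}

\begin{rem}
In fixed dimension, Theorem \ref{thm1} also gives $\bbE[R_d+P_g]=O(r^{-2/7}V)$. We claim optimality of this exponent only for the tracking error.
\end{rem}

For a phase that starts in state $(c,\rho)$, let $x$ be the minimizer of the slot just before it. Let $D=\|c-x\|$, and let $v$ be the sum of $\|x_t^\star-x_{t-1}^\star\|$ over its slots. The phase is \emph{calm} if $v\le\lambda\max\{\rho,D\}$, where the constant $\lambda\le1/256$ depends on the version of \textsc{Locate}. The phase is \emph{faulty} if it is calm and one of the following is false.
\begin{itemize}
\item[(L1)] Any returned point is within $\rho/16$ of $x$.
\item[(L2)] If $D\le\rho$, then a point is returned.
\end{itemize}
We call \textsc{Locate} \emph{reliable} if, given the past, each phase is faulty with probability at most $1/2000$. The upper bounds follow from three lemmas.

\begin{lemma}\label{lem:zoom}
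Let \textsc{Locate} be reliable. Let $N(\rho)\ge1$ satisfy $N(\rho/2)\le4N(\rho)$, and let $\bar N$ be the sum of $N(\rho)$ over all scales. Suppose that a non-negative cost adds up to $O(N(\rho)(\rho+D+v))$ in every phase. Then its expected total is $O(\bar NV)$ if \textsc{Rest} is used. Otherwise it is $O(\bar N(V+T\delta/k))$, where $k$ is a lower bound on the length of a phase that has scale $\delta$ and returns a point.
\end{lemma}

\begin{lemma}\label{lem:rest}
Let $0<r\le\delta$. During \textsc{Rest}, the tracking error is $O((\delta/r)^2(D+v))$, and $\sum_tL_t(a_t)=O((\delta/r)(D+v))$, with constants independent of $n$. If \textsc{Rest} terminates, then $D+v\ge\delta$.
\end{lemma}

\begin{lemma}\label{lem:locate}
There are reliable versions of \textsc{Locate} of the following kinds.
\begin{itemize}
\item[a)] Deterministic, with $\sum_tL_t(a_t)=O((\rho+D+v)/\rho)$. It lasts $O(\rho^{-2})$ slots, and $\Theta(\rho^{-2})$ slots if it returns a point. The constants are independent of $n$.
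\item[b)] Deterministic, lasting $\Theta(N(\rho))$ slots, where $N(\rho)=\min\{\rho/r,\,2/\rho\}$.
\item[c)] Randomized, lasting $\Theta(N(\rho))$ slots, where $N(\rho)=\min\{(\rho/r)^{1/2},\,(2/\rho)^{2/3}\}$.
\end{itemize}
Parts b) and c) allow $r=0$, and require $\rho\ge C_0r$ for a constant $C_0=C_0(n,\kappa)\ge1$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm1} and \ref{thm2}]
Every slot of \textsc{Locate} has tracking error at most $3\rho+D+v$. We round each $\delta$ below up to a power of two.

For Theorem \ref{thm1}, first let $r>0$. By ignoring the outer part of the window, we may assume that $r\le1/C_0$. Take $\delta=C_0r$ and use \textsc{Rest}, which then costs $O(D+v)$. The sum $\bar N$ consists of two geometric series. They meet at $\rho=\Theta(r^{1/2})$ for version b), and at $\rho=\Theta(r^{3/7})$ for version c). Hence $\bar N=O(r^{-1/2})$ and $\bar N=O(r^{-2/7})$, respectively, and Lemma \ref{lem:zoom} applies.

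Next, ignore the window, i.e., set $r=0$. Now $\bar N=O(N(\delta))$, and Lemma \ref{lem:zoom} gives $O(N(\delta)V+T\delta)$. Take $\delta=(V/T)^{1/2}$ for b), and $\delta=(V/T)^{3/5}$ for c).

For Theorem \ref{thm2}, use version a) with $\delta=1/M$. Use \textsc{Rest} if and only if $M=r^{-1/2}$, in which case $\delta/r=O(1/\delta)$. Apply Lemma \ref{lem:zoom} with $N(\rho)=2/\rho$ to $R_d+P_g$, and with $N(\rho)=4/\rho^2$ to $\Err$. Without \textsc{Rest}, we have $T\delta/k=O(T\delta^3)=O(V)$.
\end{proof}

We now prove Lemmas \ref{lem:zoom} and \ref{lem:locate}. Lemma \ref{lem:rest} is proved in Section \ref{app:rest}.

\begin{proof}[Proof of Lemma \ref{lem:zoom}]
For the analysis, complete the last phase by repeating $(f_T,g_T)$, cutting off \textsc{Rest} at time $T$ if needed. Let $A(\rho)=\bar N+\sum_{\rho'\ge\rho}N(\rho')\in[\bar N,2\bar N]$, and define
$$\Phi=\bar N\rho+8A(\rho)\,(\|c-x\|-\rho/4)^+,\qquad Q=\bar N\rho+N(\rho)D.$$
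A phase costs $O(Q+\bar Nv)$. Keep $x$ fixed for the moment, and consider a calm phase that is not faulty.

Case a) \textsc{Locate} fails. By (L2), $\rho<D\le2$, so the scale doubles. Since $A(2\rho)=A(\rho)-N(\rho)$, the potential drops by $-\bar N\rho+2A(\rho)\rho+8N(\rho)(D-\rho/2)\ge Q$.

Case b) A point is returned. By (L1), the second term of $\Phi$ becomes zero, and $D\le4\rho$, so $Q\le5\bar N\rho$. If $\rho>\delta$ or $D\ge\rho/2$, the potential drops by at least $\bar N\rho/2\ge Q/10$. Otherwise we call the phase \emph{idle}, and then $Q\le2\bar N\delta$.

In an arbitrary phase, $\rho$ at most doubles, $A$ grows by at most $4N(\rho)$, and the positive part grows by at most $4\rho$. So $\Phi$ grows by at most $65Q$. Updating $x$ at the end of the phase adds at most $16\bar Nv$. Altogether, the change of $\Phi$ is at most
$$-Q/10+66\,Q\cdot\mathbf 1\{\text{faulty, idle, or not calm}\}+16\bar Nv.$$
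A phase that is not calm has $Q\le2\bar Nv/\lambda$. Since $Q$ is fixed at the start of the phase, faults contribute at most $Q/20$ in expectation. Initially $\Phi=2\bar N$, and $\sum v\le1+V$. Summing gives $\bbE\sum Q=O(\bar N(V+\delta\,\bbE I))$, where $I$ is the number of idle phases.

Without \textsc{Rest}, $I\le1+T/k$. With \textsc{Rest}, only the last phase can be idle, by Lemma \ref{lem:rest}, because an idle phase has $D+v<\delta$.
\end{proof}

For Lemma \ref{lem:locate}, we need to know what the gradients say about the minimizer. Fix a slot and drop its index. We call $f$ \emph{valid} at $y$ if $g(y)\le0$, and $g$ \emph{valid} at $y$ if $g(y)\ge0$. A function $h$ that is valid at $y$ satisfies $h(y)\ge h(x^\star)$.

\begin{lemma}\label{lem:geo}
Let $e=y-x^\star$ with $0<d=\|e\|\le10$. Let $h$ be valid at $y$, and let $\nu=\widehat{\nabla h(y)}$ and $s=\widehat{\nabla f(y)}+\widehat{\nabla g(y)}$. Then
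\begin{equation}\label{eq:cut}
\|\nabla h(y)\|\ge\frac d2,\qquad\nu\cdot e\ge\frac{d^2}{2\|\nabla h(y)\|}\ge\frac{d^2}{2\Gamma},\qquad L(y)=O(\nu\cdot e),
\end{equation}
with a constant that depends only on $\kappa,G$. Moreover, at least one of the following holds, and (ii) holds if $g(y)=0$:
$$\text{(i)}\ \ \nu\cdot\hat e\ge\frac1{2\kappa},\qquad\qquad\text{(ii)}\ \ s\cdot\hat e\ge\max\Big\{\frac{\|s\|}{4\kappa},\frac d{2\Gamma}\Big\}.$$
\end{lemma}
\begin{proof}
Unless indicated otherwise, gradients are taken at $y$. Strong convexity gives $\nabla h\cdot e\ge h(y)-h(x^\star)+d^2/2\ge d^2/2$, which proves the first two claims. Let $h'$ be the other function. By the Fritz John condition, there is $\beta\in[0,1]$ such that $(1-\beta)h+\beta h'$ has zero gradient at $x^\star$. Its gradient $b$ at $y$ therefore satisfies $\|b\|\le\kappa d$ and $b\cdot e\ge d^2$.

Put $m=\nu\cdot e$. If $\|\nabla h\|\le2\kappa d$, then $m\ge d/(4\kappa)$, and $L(y)\le2\Gamma d=O(m)$. Otherwise, $\beta(\nabla h'-\nabla h)=b-\nabla h$ gives $\beta\ge\|\nabla h\|/(4\Gamma)$. Also,
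$$\beta|\nabla h'\cdot e|\le\|\nabla h\|m+\kappa d^2\le(1+2\kappa)\|\nabla h\|m.$$
Hence $L(y)\le\Gamma m+|\nabla h'\cdot e|+\kappa d^2/2=O(m)$.

Now write $b=\alpha u+\alpha'u'$, where $u,u'$ are the two normalized gradients, and $\alpha\ge\alpha'$ are the norms of the two terms of $b$. Then $0<\alpha\le\Gamma$ and $\alpha-\alpha'\le\kappa d$. Since $\alpha s=b+(\alpha-\alpha')u'$, we have $\alpha\|s\|\le2\kappa d$. If $u'\cdot e\ge-d/(2\kappa)$, then $\alpha s\cdot e\ge d^2/2$, and (ii) follows. This covers $g(y)=0$, where both functions are valid. Otherwise $u'$ does not belong to a valid function, so $u=\nu$. Then $\alpha\,\nu\cdot e\ge d^2+(\alpha-\kappa d)d/(2\kappa)\ge\alpha d/(2\kappa)$, which is (i).
\end{proof}

We also use the following estimate. If consecutive iterates within a phase start at $c$ and stay in $\cB(c,R)$, then expanding around $c$ and summing by parts gives
\begin{equation}\label{eq:abel}
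\sum_t\big(\|a_t-x_t^\star\|^2-\|a_{t+1}-x_t^\star\|^2\big)\le2\sum_t(a_{t+1}-a_t)\cdot(x_t^\star-c)\le2R(D+2v).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:locate} a)]
Let $\lambda=1/256$ and $\tau=(\rho/64)^2/(2\Gamma)$. Starting from $c$, make $k=\lceil24\Gamma/\tau\rceil$ steps $a_{t+1}=a_t-\tau\nu_t$, where $\nu_t$ is the normalized gradient of a function valid at $a_t$. Fail as soon as an iterate leaves $\cB(c,3\rho)$. Otherwise, return the projection of the last iterate on $\cB(0,1)$.

Let $d_t=\|a_t-x_t^\star\|$ and $m_t=\nu_t\cdot(a_t-x_t^\star)$, so that
\begin{equation}\label{eq:step}
\|a_{t+1}-x_t^\star\|^2\le d_t^2-2\tau m_t+\tau^2.
\end{equation}
If $d_t\ge\rho/64$, then $m_t\ge d_t^2/(2\Gamma)\ge\tau$. Hence always $\|a_{t+1}-x_t^\star\|\le\max\{qd_t,\rho/32\}$, where $q=1-\tau/(4\Gamma)$ and $q^k\le1/256$. After $j$ steps, the iterate is within $\max\{q^jD,\rho/32\}+2v$ of $x$.

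Let the phase be calm. If $D\le\rho$, the iterates stay in $\cB(c,3\rho)$, which is (L2). If the last iterate is in $\cB(c,3\rho)$, the same estimate forces $D\le4\rho$, and then gives (L1). Finally, \eqref{eq:abel} and \eqref{eq:step} give $2\tau\sum_tm_t\le8\rho(D+2v)+k\tau^2$, and $L_t(a_t)=O(m_t)$ by \eqref{eq:cut}.
\end{proof}

Version a) needs $\rho^{-2}$ slots. To be faster in fixed dimension, we reduce \textsc{Locate} to a constant number of tests. Set
$$\epsilon=\frac1{200\kappa},\quad\Lambda=\frac{100n}\epsilon,\quad\ell=\frac\rho\Lambda,\quad\lambda=\frac\epsilon\Lambda,\quad C_0=\frac{4\Lambda}{\epsilon^2},$$
so that $r\le\epsilon^2\ell/4$. For a point $z\in\cB(0,1)$ and a unit vector $\omega$, let $R=\|x-z\|$, and consider the hypotheses
\begin{align*}
\textsc{Near}:&\quad R\le\epsilon\ell,\quad v\le\epsilon\ell,\\
\textsc{Far}:&\quad R\ge\rho/16,\quad\|(x-z)/R-\omega\|\le\epsilon,\quad v\le\epsilon R.
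\end{align*}
A \emph{test} plays inside $\cB(z,\rho)$ and announces one of them. It \emph{errs} if the other one holds.

\begin{lemma}\label{lem:test}
For every fixed $\beta>0$ there are a) a deterministic test that never errs and lasts $O(\min\{\rho/r,1/\rho\})$ slots, b) a test that lasts $O(\rho^{-2/3})$ slots, and c) for $r>0$, a test that lasts $O(\sqrt{\rho/r})$ slots. Given the past, tests b) and c) err with probability at most $\beta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:locate} b) and c)]
Run a test for each $z$ in an $\epsilon\ell$-net of $\cB(c,\rho)\cap\cB(0,1)$ and each $\omega$ in an $\epsilon$-net of the unit sphere. Use the deterministic test for b), and the shorter randomized test for c). Return a point $z$ all of whose tests announce \textsc{Near}, and fail if there is none. If needed, play $c$ until $N(\rho)$ slots have passed. The number of tests depends only on $n,\kappa$, so for small $\beta$ the probability that any of them errs is at most $1/2000$.

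Suppose that none errs and that the phase is calm. If $D\le\rho$, then \textsc{Near} holds for the net point closest to $x$, which gives (L2). A net point with $R>\rho/16$ has $R\ge\max\{\rho/16,D-\rho\}\ge\max\{\rho,D\}/32$, and so $v\le\epsilon R$. Thus \textsc{Far} holds for one of its directions and it is not returned, which gives (L1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We use the following result \cite[Theorem 1.1]{sellke}. There is a deterministic online algorithm, which we call a \emph{chaser}, that moves into each of a sequence of non-empty compact convex subsets of $\bbR^n$ as it arrives. Its total movement is at most $n$ times the length of any path that has the same starting point and visits the sets in order.

We run two chasers. The first, $u_t\in\cB(z,2\epsilon\ell)$, starts at $z$ and represents \textsc{Near}. The second, $w_t\in\cB(\omega,3\epsilon)$, starts at $\omega$ and represents \textsc{Far}. Let $b_t=u_t+\ell w_t$. In some slots, the test \emph{posts} a pair $(\nu_t,m_t)$ with $\|\nu_t\|\le1$ and $m_t\ge0$, such that under either hypothesis
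\begin{equation}\label{eq:post}
\nu_t\cdot(b_t-x_t^\star)\ge m_t.
\end{equation}
The two chasers then receive the sets
$$\{u\in\cB(z,2\epsilon\ell):\nu_t\cdot(b_t-u)\ge m_t\}\quad\text{and}\quad\{w\in\cB(\omega,3\epsilon):\nu_t\cdot w\le0\}.$$
A hypothesis is \emph{eliminated} if its set is empty, or if its chaser's total movement exceeds its budget. The budgets are $2n\epsilon\ell$ for $u$ and $3n\epsilon$ for $w$. At the first elimination, the test stops and announces the other hypothesis, breaking ties arbitrarily. Three facts are common to all the tests.

First, a true hypothesis is never eliminated. Under \textsc{Near}, the points $x_t^\star$ lie in the sets of the first chaser, and their path from $z$ has length at most $2\epsilon\ell$. Under \textsc{Far}, let $y_t=(x_t^\star-b_t)/R$. As $\|b_t-z\|\le2\ell$ and $\ell/R\le\epsilon/(6n)$, we have $\|y_t-\omega\|\le3\epsilon$. Also $\nu_t\cdot y_t\le0$ by \eqref{eq:post}. Before the first elimination, $b_t$ moves by at most $5n\epsilon\ell$ in total. So the path of $y_t$ from $\omega$ has length at most $\epsilon+(v+\ell+5n\epsilon\ell)/R\le3\epsilon$.

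Second, a post moves $u$ by at least $(m_t-\ell\,\nu_t\cdot w_t)^+$, and $w$ by at least $(\nu_t\cdot w_t)^+$. Hence the posts that cause no elimination satisfy
\begin{equation}\label{eq:budget}
\sum_t\max\{m_t/\ell,\ |\nu_t\cdot w_t|\}\le5n\epsilon\le n.
\end{equation}

Third, let $\varsigma=1$ under \textsc{Near} and $\varsigma=-1$ under \textsc{Far}, and let $y\in\cB(b_t,\epsilon\ell)$. Under \textsc{Near}, $(y-x_t^\star)/\ell$ is within $8\epsilon$ of $\omega$. Under \textsc{Far}, $(x_t^\star-y)/R$ is within $4\epsilon$ of $\omega$. In both cases, $e=y-x_t^\star$ satisfies
\begin{equation}\label{eq:dir}
\|e\|\ge\ell/2,\qquad\|\hat e-\varsigma w_t\|\le19\epsilon\le1/(8\kappa).
\end{equation}
The two alternatives of Lemma \ref{lem:geo} at $y$ therefore imply, respectively,
\begin{equation}\label{eq:signal}
\text{(i)}\ \ \varsigma\,\nu\cdot w_t\ge1/(4\kappa),\qquad\qquad\text{(ii)}\ \ \varsigma\,s\cdot w_t\ge\ell/(8\Gamma).
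\end{equation}

A slot is a \emph{hit} if the open ball of radius $r$ around the action contains a boundary point $y$ of $\chi_t$, i.e., a zero of $g_t$. In tests a) and c), such a point lies in $\cB(b_t,\epsilon\ell)$. Under either hypothesis $\nabla g_t(y)\ne0$, by \eqref{eq:cut} and \eqref{eq:dir}, so the window shows its direction as the outer normal at $y$. At a hit, these tests query $\nabla f_t(y)$, compute $s$, stop, and announce \textsc{Near} if and only if $s\cdot w_t>0$. By \eqref{eq:signal}(ii), this never errs.

Case a) Play $b_t$. If the slot is not a hit, query a valid function $h$ at $b_t$, and post its normalized gradient $\nu_t$ with $m_t=\max\{r,\ell^2/(8\Gamma)\}$. The second term satisfies \eqref{eq:post} by \eqref{eq:cut} and \eqref{eq:dir}. For the first, $h$ is valid on all of $\cB(b_t,r)$. With $e=b_t-x_t^\star$, smoothness and strong convexity give
$$0\le h(b_t-r\nu_t)-h(x_t^\star)\le\|\nabla h(b_t)\|(\nu_t\cdot e-r)+(\kappa r^2-\|e\|^2)/2.$$
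As $\kappa r^2\le\|e\|^2$, we get $\nu_t\cdot e\ge r$. By \eqref{eq:budget}, the test stops within $n\ell/m_t+1$ slots.

Case b) Let $\theta=\ell^{2/3}/(4\kappa)$, let $\psi$ be clipping to $[-\theta,\theta]$, and let $k=\lceil K/\theta\rceil$ for a large constant $K$. Play $b_t$, and choose by a fair coin which function to query there. Let $\nu_t$ be the normalized gradient of the valid function (of $f_t$ if both are valid), and $\nu_t'$ that of the other. If the coin selects $\nu_t$, post $(\nu_t,0)$ and record $Z_t=\psi(\nu_t\cdot w_t)$. Otherwise record $Z_t=\psi(\nu_t'\cdot w_t)$. If there is no elimination in $k$ slots, announce \textsc{Near} if and only if $\sum_tZ_t>0$.

Call a slot \emph{loud} if $|\nu_t\cdot w_t|>\theta/2$. This is determined before the coin is tossed. By \eqref{eq:budget}, at most $2n/\theta+1$ loud slots have a post, so the expected number of loud slots is at most $6n/\theta$. With probability at least $1-12n/K$, there are at most $k/2$ of them.

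The mean of $Z_t$ over the coin is $\bar Z_t=\frac12[\psi(\nu_t\cdot w_t)+\psi(\nu_t'\cdot w_t)]$. Suppose that one of the hypotheses holds. In alternative \eqref{eq:signal}(i), the slot is loud and $\varsigma\psi(\nu_t\cdot w_t)=\theta$, so $\varsigma\bar Z_t\ge0$. In alternative (ii), $\varsigma\bar Z_t\ge0$ because $\psi$ is odd and non-decreasing. If the slot is not loud, then (ii) holds, and $\varsigma\bar Z_t\ge\ell/(16\Gamma)$ because $\ell/(8\Gamma)\le\theta/2$. Thus, if the test runs for $k$ slots and at most half of them are loud, $\varsigma\sum_t\bar Z_t\ge k\ell/(32\Gamma)$.

Whether or not a hypothesis holds, $\sum_t(Z_t-\bar Z_t)$ is a stopped martingale with variance at most $k\theta^2$. By Chebyshev's inequality, the test errs with probability at most
$$\frac{12n}K+\frac{(32\Gamma)^2\theta^2}{k\ell^2}\le\frac{12n+(32\Gamma)^2}K,$$
which is at most $\beta$ for large $K$.

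Case c) Let $\tau=\sqrt{\ell r}$, so that $8r\le\tau\le\epsilon\ell/2$. Play $a_t=b_t+\tau\zeta_t$, with $\zeta_t$ uniform in $\cB(0,1)$. If the slot is not a hit, query a valid function at $a_t$, let $\nu_t$ be its normalized gradient, and set $m_t=-\tau\,\nu_t\cdot\zeta_t$. If $m_t\ge0$, post $(\nu_t,m_t)$. This satisfies \eqref{eq:post}, since $\nu_t\cdot(a_t-x_t^\star)\ge0$. If the test has not stopped after $k=\lceil K\sqrt{\ell/r}\rceil$ slots, it announces \textsc{Near}.

Let $X_t=1$ at a hit, and $X_t=m_t^+/\ell$ otherwise. By \eqref{eq:budget}, $\sum_tX_t\le n+1$. Call a slot \emph{regular} if $x_t^\star$ is at distance at least $\ell/2$ from $\cB(b_t,\tau)$. This is determined before $\zeta_t$ is drawn. We claim that, in a regular slot, $X_t$ has conditional mean $\Omega(\sqrt{r/\ell})$.

Subcase c-i) $g_t$ has no zero in $\cB(b_t,\tau/2)$. One function is valid on this whole ball. Its gradient at $b_t$ has norm at least $\ell/4$ by \eqref{eq:cut}, and differs from its gradient anywhere in the ball by at most $\kappa\tau/2\le\ell/800$. So the normalized gradient stays within $1/100$ of its value $\nu$ at $b_t$. With probability $8^{-n}$, we have $\zeta_t\in\cB(-\nu/4,1/8)$. Then either the slot is a hit, or $m_t\ge\tau/10$.

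Subcase c-ii) $g_t(y)=0$ for some $y\in\cB(b_t,\tau/2)$. By \eqref{eq:cut}, $\|\nabla g_t(y)\|\ge\ell/4$. Consider the cylinder with center $y$, axis along $\nabla g_t(y)$, and radius and half-height $\tau/8$. It lies in $\cB(b_t,\tau)$. On its top face, $g_t>0$. On its bottom face, $g_t\le-\ell\tau/32+\kappa\tau^2/64<0$. Every segment that joins the faces parallel to the axis thus contains a zero of $g_t$, and a subsegment of length $r$ on which playing gives a hit. So a hit has probability $\Omega(r/\tau)$.

Since $\tau/\ell=r/\tau=\sqrt{r/\ell}$, the claim follows, and the expected number of regular slots is $O(\sqrt{\ell/r})$. By \eqref{eq:dir}, an error requires $k$ regular slots. By Markov's inequality, this has probability $O(1/K)$.
\end{proof}

\section{Lower Bounds}
The lower bounds hold even if the algorithm is shown the entire function that it selects. If a construction ends before slot $T$, the remaining slots have $f_t(y)=g_t(y)=\frac12\|y-x^\star\|^2$, where $x^\star$ is the last minimizer.

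A bound of $\Omega(V)$ is immediate. For $\lfloor V\rfloor$ slots, take $f_t(y)=g_t(y)=\frac12\|y\pm e_1/2\|^2$ with a random sign or, against a deterministic algorithm, with the worse sign. So we may assume below that the claimed multiple of $V$ exceeds any given absolute constant.

For deterministic algorithms, we show that a shift of size $\mu$ across the boundary can hide a shift of order $\sqrt\mu$ along it.

\begin{lemma}\label{lem:hide}
Let $0<\mu\le1/2$ with $\mu\ge2r$. Suppose that a deterministic algorithm plays $a$. Let $o$ be a point and $e$ a unit vector with $e\cdot(a-o)\ge\mu$. For every $z\perp e$ with $\|z\|^2\le\mu/100$ and $o+z\in\cB(0,1)$, there is an admissible pair $(f,g)$ with minimizer $o+z$ and $g(a)\ge\mu$, for which the feedback depends on $z$ only through $\|z\|$.
\end{lemma}
\begin{proof}
Let $q(y)=e\cdot(y-o)+\frac12\|y-o\|^2$, and consider the pairs
\begin{align*}
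f^{1}(y)&=\tfrac12\|y-o-e\|^2,&g^{1}(y)&=q(y)-2z\cdot(y-o)+\tfrac32\|z\|^2,\\
f^{2}(y)&=\tfrac12\|y-o-z\|^2,&g^{2}(y)&=q(y)-\tfrac12\|z\|^2.
\end{align*}
Both constraints vanish at $o+z$, where $\nabla f^1=z-e=-\nabla g^1$ and $\nabla f^2=0$. So both pairs have minimizer $o+z$. On $\cB(a,r)$ we have $q(y)\ge\frac\mu2+\frac12\|y-o\|^2$, and hence
$$|g^i(y)-q(y)|\le\tfrac18\|y-o\|^2+\tfrac{19}2\|z\|^2\le q(y)/4.$$
Thus both windows are empty. Multiply each $g^i$ by the factor in $[1,2]$ that makes $g^i(a)=\frac54q(a)$. The algorithm then selects the same function for both pairs and for every $z$. Use the first pair if it selects $f$, and the second if it selects $g$.
\end{proof}

\begin{proof}[Proof of the deterministic lower bound in Theorem \ref{thm1}]
Let $\mu=2\max\{r,V/T\}$, which we may assume to be at most $1/2$, and let $z^\pm=\pm\sqrt\mu\,e_2/10$. In each of the first $k=\lfloor V/(2\mu)\rfloor$ slots, choose $e\in\{e_1,-e_1\}$ with $e\cdot a_t\ge0$, and set $o=-\mu e$. Lemma \ref{lem:hide}, applied with $z^+$ and with $z^-$, gives two instances with identical feedback and path-length at most $2\mu k\le V$. Their minimizers are $\sqrt\mu/5$ apart in every slot. So one of them has $\Err\ge k\sqrt\mu/10=\Omega(V/\sqrt\mu)$.
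\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm2}]
We may assume that $M^2\ge200$. Let $\mu=2/M^2$ and $k=\lfloor M^2/200\rfloor$. We use $\lfloor VM\rfloor$ blocks of $k$ slots, which fit because $VM^3\le T$. In slot $i$ of a block, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to the first $i$ actions of the block. Apply Lemma \ref{lem:hide} with
$$e=-u_i,\qquad o=\mu\sum_{j\le i}u_j,\qquad z=\mu\sum_{i<j\le k}u_j.$$
The feedback depends on $z$ only through $\|z\|^2=(k-i)\mu^2$, so it can be given before the later $u_j$ are chosen.

The minimizer is $\mu\sum_{j\le k}u_j$ throughout the block, and it moves by at most $2\mu\sqrt k\le1/M$ between blocks. Slot $i$ has $g_t(a_t)\ge\mu$ and tracking error at least $\mu\sqrt{k-i+1}$. So each block adds $\Omega(1)$ to $\sum_tg_t(a_t)$, and $\Omega(M)$ to $\Err$.
\end{proof}

Against a randomized algorithm, the adversary cannot anticipate the selection, and hides the minimizer with noise instead. A random tilt masks the angle between the gradients. A random offset keeps the boundary out of the window. Together with a random scaling of $g_t$, it also limits what the value $g_t(a_t)$ reveals.

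\begin{proof}[Proof of the randomized lower bound in Theorem \ref{thm1}]
Let $\sigma=\max\{r^{2/7},(V/T)^{2/5}\}$. We may assume that $\sigma\le c_1$, for an absolute constant $c_1\le1/112$ fixed below. Put
$$\Delta=\sigma^{3/2},\qquad\mu=\sigma\Delta,\qquad k=\lfloor c_1/\sigma\rfloor.$$
We use $\lfloor V/(3\Delta)\rfloor$ blocks of $k$ slots, which fit because $V\sigma^{-5/2}\le T$. Each block has an independent uniform sign $\theta$. In each slot, draw independent $U_1,U_2,U_3$ with density $\phi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Set $\xi=\sigma U_1$, $\xi'=\xi+2\theta\Delta$, $b=\mu U_2$, $S=2^{(1+U_3)/2}$, and
$$f_t(y)=\tfrac12\|y-e_1-\xi'e_2\|^2,\qquad g_t(y)=S\big(y_1+\xi y_2+\tfrac12\|y\|^2-b\big).$$
The feasible set is a ball centered at $-e_1-\xi e_2$. Projecting $e_1+\xi'e_2$ on it gives
$$x_t^\star=\theta\Delta e_2+(\varrho-1)\big(e_1+(\xi+\theta\Delta)e_2\big),\qquad\varrho=\sqrt{\frac{1+\xi^2+2b}{1+(\xi+\theta\Delta)^2}}.$$
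Here $|\varrho-1|\le5\mu$, so $\|x_t^\star-\theta\Delta e_2\|\le6\mu$. The pair is admissible, and each block adds at most $2\Delta+12k\mu\le3\Delta$ to the path-length.

Fix the earlier blocks and the algorithm's coins. Given $\xi$, the boundary meets $\cB(a_t,r)$ only if $\|a_t\|\le4$ and $b$ lies in an interval of length $14r$. The probability that this happens in the block is at most $14kr/\mu\le14c_1\le1/8$. Otherwise, each window is full or empty according to the sign of $\gamma=g_t(a_t)$. We first study the modified run in which the window is always reported in this way.

The law of $g_t$ does not involve $\theta$, and $f_t$ is determined by $\xi'$. So the view of the algorithm in a slot can be simulated from $(\gamma,\xi')$ without knowing $\theta$: if it selects $g_t$, draw $g_t$ from its conditional law given $\gamma$. It therefore suffices to compare the laws $P_\pm$ of $(\gamma,\xi')$ under $\theta=\pm1$, for a fixed action $a$ with coordinates $a^{(i)}$. We use the Hellinger distance $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$, which dominates the total variation distance. Since $\|(\sqrt\phi)'\|_2=\pi/2$, shifting $\phi$ by $u$ moves it by at most $\pi|u|/2$ in this distance.

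For a real number $p$, let $K_p$ be the law of $S(p-b)$. Conditioning on $S$ and shifting $b$ gives $H(K_p,K_{p'})=O(|p-p'|/\mu)$. If $p,p'$ have the same sign and $|p|,|p'|\ge2\mu$, then conditioning on $b$ and shifting $\log S$ gives $H(K_p,K_{p'})=O(|p-p'|/\min\{|p|,|p'|\})$. Subdividing $[p,p']$, and using the triangle and Cauchy--Schwarz inequalities, we get for all $p<p'$
\begin{equation}\label{eq:hel}
H^2(K_p,K_{p'})=O\Big((p'-p)\int_p^{p'}\frac{du}{\max\{\mu,|u|\}^2}\Big).
\end{equation}
Given $\xi'$, the law of $\gamma$ is $K_{Y-2\theta\Delta a^{(2)}}$, where $Y=a^{(1)}+\frac12\|a\|^2+\xi'a^{(2)}$. If $a^{(2)}=0$, this does not depend on $\theta$. Otherwise, $Y$ has density at most $1/(\sigma|a^{(2)}|)$, and the integrand in \eqref{eq:hel} has total integral $4/\mu$. So the squared distance between the two conditional laws has mean $O(\Delta^2|a^{(2)}|/(\mu\sigma))$. The two laws of $\xi'$ are at squared distance $O(\Delta^2/\sigma^2)$. Changing first the conditional law and then the marginal, we obtain
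$$H^2(P_+,P_-)\le C_1\sigma\,(1+|a^{(2)}|/\Delta)$$
for an absolute constant $C_1$.

Stop recording the run just before the feedback of the first slot at which $\sum_t|a_t^{(2)}|\ge2k\Delta$. Over the recorded slots, the last bound always adds up to at most $3C_1c_1$, and we choose $c_1$ to make this at most $1/16$. Backward induction on the affinity $1-H^2/2$, using $(1-u)(1-u')\ge1-u-u'$, shows that the two laws of the record have $H^2\le1/16$. Their total variation distance is thus at most $1/4$.

The events $\mathcal A_\pm=\{\sum_t|a_t^{(2)}\mp\Delta|<k\Delta\}$ are disjoint and are determined by the record. Returning to the true run,
$$\Pr(\mathcal A_+\mid\theta=1)+\Pr(\mathcal A_-\mid\theta=-1)\le1+\tfrac14+\tfrac28.$$
Hence $\mathcal A_\theta$ fails with probability at least $1/4$, and the block has expected tracking error at least $k\Delta/4-6k\mu\ge k\Delta/8$. Summing over the blocks gives $\Omega(V/\sigma)$.
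\end{proof}

\section{Conclusions}
We determined the price of choosing between the loss gradient and the constraint gradient when both functions are smooth and strongly convex. This choice is what makes a local view of the feasible set valuable, and randomization recovers part, but not all, of what is lost. Three problems are not settled here: the minimax regret and penalty in fixed dimension, adaptation to an unknown path-length when there is no window, and the effect of a known ambient constraint that is active at the minimizers.

\section{Proof of Lemma \ref{lem:rest}}\label{app:rest}
Consider one step from $a$ to $a^+$, and drop the slot index. Let $h=f$ if $W\ne\emptyset$, and $h=g$ otherwise, so that $h$ is valid at $a^+$. We claim that
\begin{equation}\label{eq:kkt}
a-a^+=\eta\nabla h(a)+\xi,\qquad0\le\eta\le1/(2\kappa),
\end{equation}
where $\eta=1/(2\kappa)$ for a short step, and $\xi$ is zero or an outer normal of the feasible set at $a^+$. If $W=\emptyset$, this holds with $\xi=0$. If the feasible set meets the interior of $\cB(a,r)$, the ball constraint has a Lagrange multiplier $\mu\ge0$, which vanishes for a short step. Then $a^+$ is the projection of $a-\eta\nabla f(a)$ on the feasible set, with $\eta=1/(2\kappa(1+\mu))$. In the remaining case, $W$ is the single feasible point closest to $a$, the step is long, and we take $\eta=0$.

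Let $d=\|a-x^\star\|$, $e_+=a^+-x^\star$ and $d_+=\|e_+\|$. Then $\xi\cdot e_+\ge0$, and
$$0\le h(a^+)-h(x^\star)\le\nabla h(a)\cdot e_++\tfrac\kappa2\|a^+-a\|^2-\tfrac12d^2.$$
By \eqref{eq:kkt}, the progress $J=d^2-d_+^2$ therefore satisfies
\begin{equation}\label{eq:progress}
J=\|a^+-a\|^2+2\eta\nabla h(a)\cdot e_++2\xi\cdot e_+\ge\eta d^2+\tfrac12\|a^+-a\|^2.
\end{equation}
In particular, no step increases the distance to the current minimizer. So $d\le D+v$ in every slot, and the decrements $d-d_+$ add up to at most $D+v$. A short step has decrement at least $d/(4\kappa)$. Hence the short steps contribute $O(D+v)$ to both costs. The long steps contribute at most $\lceil4\delta^2/r^2\rceil(D+v)$ to the tracking error.

A long step has decrement at least $r^2/(4(D+v))$, so $\lceil4\delta^2/r^2\rceil$ long steps force $D+v\ge\delta$. So does leaving $\cB(c,3\delta)$, since $\|a^+-c\|\le2(D+v)$.

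It remains to show that a long step has $L(a)=O(J/r)$, since \eqref{eq:abel} with $R=4\delta$ then completes the proof. As $r\le2J/r$ and $L(a)\le L(a^+)+2\Gamma r$, it suffices to bound $L(a^+)$, and we may assume that $d_+>r$. The estimates leading to \eqref{eq:progress} show that $2\eta\nabla h(a)\cdot e_+\le J$ and $2\xi\cdot e_+\le J$. By \eqref{eq:kkt}, one of two cases occurs.

Case a) $\|\xi\|\ge r/2$. Then $g(a^+)=0$. Since $a^+\ne x^\star$, we have $\nabla g(a^+)\ne0$, and $\hat\xi$ is its direction. By \eqref{eq:cut}, $L(a^+)=O(\hat\xi\cdot e_+)=O(J/r)$.

Case b) $\eta\|\nabla h(a)\|\ge r/2$. Then $\nabla h(a)\cdot e_+\le\|\nabla h(a)\|J/r$. We also have $\|\nabla h(a)-\nabla h(a^+)\|\le\kappa r$ and $\|\nabla h(a^+)\|\ge d_+/2\ge r/2$. Hence $\widehat{\nabla h(a^+)}\cdot e_+\le(1+2\kappa)J/r+2\kappa r$, and \eqref{eq:cut} again gives $L(a^+)=O(J/r)$. \qed

\section{Proof of Proposition \ref{prop:two}}\label{app:two}
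For $h\in\{f_t,g_t\}$, let $\tilde h(y)=h(a_t)+\nabla h(a_t)\cdot(y-a_t)+\frac\kappa2\|y-a_t\|^2$. Then $h(y)\le\tilde h(y)\le h(y)+\frac{\kappa-1}2\|y-a_t\|^2$. Start from $a_1=0$. If $\min\tilde g_t<0$, let $a_{t+1}$ minimize $\tilde f_t$ subject to $\tilde g_t\le0$, which does not require the value $f_t(a_t)$. Otherwise, let $a_{t+1}$ minimize $\tilde g_t$.

In both cases, $a_{t+1}$ is the unconstrained minimizer of $F=\alpha(\tilde f_t-f_t(x_t^\star))+(1-\alpha)\tilde g_t$ for some $\alpha\in[0,1]$, and $F(a_{t+1})\ge0$. In the first case, this follows from the KKT conditions and $a_{t+1}\in\chi_t$. In the second, take $\alpha=0$. Hence
$$\tfrac\kappa2\|a_{t+1}-x_t^\star\|^2\le F(x_t^\star)\le\tfrac{\kappa-1}2\|a_t-x_t^\star\|^2.$$
Each step thus multiplies the distance to $x_t^\star$ by at most $1-1/(2\kappa)$. The triangle inequality and summation over $t$ give $\Err\le2\kappa(1+V_{\mathbf x^\star})$. The same holds if each iterate is projected on $\cB(0,1)$, and then also $R_d+P_g\le2\Gamma\,\Err$. \qed

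\end{document}
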